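# Limits of projection in quantum machine learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum kernel compares two inputs on one quantum device. A projected quantum kernel measures each input separately and compares the classical records. We ask whether a well-chosen projection can always replace the original kernel when the data are classical and the encoding circuit is known, and we show that it cannot. Consider the two-layer IQP embedding on $n$ qubits with arbitrary diagonal layers. On $N$ data points, the worst-case squared geometric difference between its fidelity kernel and the best projected kernel with $Q$ queries per input is $\min(N,\,1+2^n/Q^2)$, up to a factor $O(n)$. This gap yields a prediction advantage. We give a classification task that the fidelity kernel solves with a constant number of examples and queries. Any learner that passes only classical messages between the training data and the test input needs exponential resources to beat guessing. These bounds are unconditional in the query model. Relative to a classical oracle, an exponential separation also holds for inputs of $O(n)$ bits.

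## Introduction

Quantum kernel methods encode a classical input $x$ as a state $\rho(x)$ and learn from the fidelities $\mathrm{Tr}(\rho(x)\rho(x'))$ [2]. Each fidelity comes from a circuit that involves both inputs. The quantum computer must therefore revisit the training data whenever a prediction is made.

Huang et al. [1] proposed an alternative. Their projected quantum kernels measure each encoded state separately, for example through reduced density matrices or classical shadows, and evaluate a classical kernel on the results. They also introduced the geometric difference, which bounds how much better one kernel's learning guarantee can be than another's. In their experiments, projection increased the geometric difference from classical models. A projected kernel also reproduced the discrete-logarithm speed-up of Ref. [3]. This suggests that the fidelity kernel might be dispensable once the right projection is found.

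For quantum data, separate measurement is known to be costly. Estimating the overlap of two unknown $n$-qubit states with classical communication takes $\Theta(2^{n/2})$ copies [4], and measure-first learners can be exponentially weaker than fully quantum ones [5]. Copy lower bounds can also be lifted to randomly completed state-preparation unitaries [6]. None of these results applies to classical data, where a projection may read the input itself and need not use the encoding circuit at all. Communication lower bounds do not apply either. With unlimited computation and shared randomness, every kernel can be approximated from short classical sketches [7, 8]. Bokov et al. [9] formalize quantum feature extraction on single classical data points and note that quantum kernels fall outside their model. We know of no earlier separation between the two.

In this work we prove one, using the geometric difference to compare two quantum models. We first show that a kernel can be hard to evaluate and still be easy to project. We then find, up to a factor $O(n)$, the exact trade-off between the cost of a projection and its geometric difference from the two-layer IQP kernel. Finally, we turn this into a prediction advantage over a much larger class of learners than projected kernels.

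Our hard data are a masked form of Forrelation [10, 11]. The proofs use purified oracles [12], Gaussian interpolation as in Ref. [13], and the partial-transpose relaxation of classical communication [14]. The main new step bounds how sensitive a quantum query algorithm can be to a hidden vector, both in a single direction and in total.

## Results

### A. Setup and motivating example

Inputs are vectors $x\in\{\pm1\}^p$ with $p=2^n$, indexed by $n$-bit strings $z$. A *query* is the unitary $|z\rangle\mapsto x_z|z\rangle$ on an index register that also has an idle value $\perp$, with $x_\perp=1$. One query can apply $U_Z(x)=\sum_z x_z|z\rangle\langle z|$, controlled or not, or read one entry of $x$.

We write $H_{zw}=(-1)^{z\cdot w}/\sqrt p$ for the Hadamard transform and $\circ$ for the entrywise product. The letters $c$ and $C$ denote positive absolute constants. Our embedding is

$$
|\psi_x\rangle=U_Z(x)\,H\,U_Z(x)\,H\,|0^n\rangle,\qquad \langle z|\psi_x\rangle=\frac{x_z\,(Hx)_z}{\sqrt p}. \tag{1}
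$$

This is the circuit layout of Ref. [2] and of embedding E2 in Ref. [1], with a general diagonal layer in place of a two-local one. Let $\rho(x)=|\psi_x\rangle\langle\psi_x|$ and $K^{\mathrm Q}_{ij}=\mathrm{Tr}(\rho(x_i)\rho(x_j))$. A swap test estimates an entry of $K^{\mathrm Q}$ to constant accuracy with $O(1)$ queries.

**Definition 1.** A *$Q$-query projected kernel* has three parts:

- a random seed $\omega$ shared by all inputs;
- a quantum algorithm that, given $\omega$, makes at most $Q$ queries to one input and returns a classical outcome $s$;
- a real positive semidefinite kernel $\kappa_\omega$ on outcomes, with $\kappa_\omega(s,s)=1$.

If $s_i$ is the outcome on $x_i$, its Gram matrix is $K^{\mathrm P}_{ij}=\mathbb E\,\kappa_\omega(s_i,s_j)$.

Running time is unrestricted. The definition covers the normalized shadow kernel of Ref. [1] and Gaussian kernels on estimated reduced density matrices, with all measurement shots counted in $Q$. It also covers classical kernels that read at most $Q$ entries of each input.

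For $\lambda\ge0$, let $g_\lambda^2$ be the least number such that

$$
K^{\mathrm Q}\preceq g_\lambda^2\,(K^{\mathrm P}+\lambda I). \tag{2}
$$

Then $g_0$ is the geometric difference $g(K^{\mathrm P}\|K^{\mathrm Q})$ of Ref. [1]. The regularized quantities used there satisfy $g_{\rm gen}^2+g_{\rm tra}^2/\lambda\ge g_\lambda^2$, so our lower bounds constrain them too.

Two examples show where the difficulty lies. The one-layer embedding $U_Z(x)H|0^n\rangle$ has kernel

$$
(x\cdot x'/p)^2=\mathbb E_{z,w}\big[(x_zx_w)(x'_zx'_w)\big].
$$

Taking $\omega=(z,w)$, $s=x_zx_w$ and $\kappa(s,s')=ss'$ reproduces it exactly with two classical queries.

Now attach a bit $\sigma$ to each input and use the state $H^\sigma U_Z(x)H|0^n\rangle$. Kernel entries with $\sigma\ne\sigma'$ are squared Forrelations, which take exponentially many classical queries to estimate [10]. Yet the previous projection reproduces the two diagonal blocks $\sigma=\sigma'$, and a positive semidefinite matrix with two blocks is at most twice its block-diagonal part. Hence $g_0^2\le2$. A lower bound on evaluating a kernel therefore need not give a large geometric difference.

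### B. Geometric difference from the best projection

The second diagonal layer in Eq. (1) lets unrelated-looking inputs encode overlapping states. Given a *template* $t\in\mathbb R^p$, define the input distribution $\mathcal D_t$ as follows. Draw a hidden uniform vector $a\in\{\pm1\}^p$ and set $b=H(t\circ a)$. Then draw the signs $x_z$ independently with means

$$
m_z=\tfrac13\,(a_z+\sin b_z). \tag{3}
$$

In the *two-class task*, templates $t_+$ and $t_-$ are drawn once, independently, from $\mathcal N(0,I_p)$. They are unknown to the learner. Each example has a uniform label $y=\pm1$ and an input $x\sim\mathcal D_{t_y}$, with a fresh hidden vector.

Since $t=a\circ Hb$, the template appears in the product of $x$ with its own Hadamard transform, which is what Eq. (1) computes. Appendix A shows that, except with probability $O(1/p)$, the label is the sign of $\mathrm{Tr}(O\rho(x))$ with a constant margin, where

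$$
O=\frac{t_+t_+^T-t_-t_-^T}{p}. \tag{4}
$$

**Theorem 1.** *Let $n$ be sufficiently large, $N\ge1$ and $Q\ge2$.*

*(a) Fix any $Q$-query projected kernel and any $\lambda\ge0$. With probability at least $0.9$, the inputs of $N$ examples from the two-class task satisfy*

$$
g_\lambda^2\ \ge\ c\,\min\Big\{\frac{N}{1+\lambda},\ \frac{p}{nQ^2}\Big\}.
$$

*(b) There is a $Q$-query projected kernel that satisfies, on every data set of size $N$,*

$$
g_0^2\ \le\ C\,\min\Big\{N,\ 1+\frac{p}{Q^2}\Big\}.
$$

*Part (b) holds for every $n$-qubit encoding prepared by a unitary circuit with two queries.*

The proof is in Appendix C. Since $g_0\ge1$ always, the two parts match up to a factor $O(n)$.

A projection that ignores its input and flips a coin already has $g_0^2\le2N$. No projection improves on this by more than a constant until $Q$ reaches order $\sqrt{p/(nN)}$. Up to the factor $n$, the two-layer embedding is therefore as hard to project as any two-query encoding on $n$ qubits.

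### C. Prediction advantage

A large geometric difference only compares error bounds. We now bound the prediction error itself, for learners that need not use kernels.

**Definition 2.** A *split learner* consists of two quantum devices. The trainer knows the labels $y_1,\dots,y_N$ and may query $x_1,\dots,x_N$ jointly and in superposition. The predictor may query the test input $x_0$. The devices have unlimited memory and running time, share randomness but no entanglement, and may exchange any finite number of classical messages in both directions. They make at most $Q$ queries in total and then guess $y_0$.

This class contains every projected kernel method, even with a projection tuned on the training set. It also contains every variational model whose trained parameters are stored classically, and every classical learner.

**Theorem 2.** *Consider the two-class task, with probabilities averaged over the templates.*

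*(a) For each $\epsilon\in(0,1/2)$ and all large $n$, a perceptron using the fidelity kernel has test error at most $\epsilon$. It uses $O(1/\epsilon)$ examples and $O(\epsilon^{-1}\log(1/\epsilon))$ queries.*

*(b) Every split learner with $N$ examples and $Q$ queries is correct with probability at most*

$$
\frac12+C\,Q^2\sqrt{\frac{nN}{p}} .
$$

Part (a) is proved in Appendix A and part (b) in Appendix D. With polynomially many examples, a split learner needs $2^{n/4}/\mathrm{poly}(n)$ queries to gain a constant advantage over guessing. Joint quantum processing of the whole training set does not help. The task requires a quantum operation that involves both a training input and the test input.

### D. Short inputs

Exponentially long inputs can be replaced by short names that point into a classical oracle. A short training input could then be handed to the predictor, so we specify what it means to project first.

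A *projected learner of size $L$* consists of three oracle circuits over a fixed finite gate set, with total size $L$ and a common random string:

1. A quantum circuit maps the labeled training set to a classical string.
2. A quantum circuit maps the test input to a classical string.
3. A classical circuit reads both strings and all the raw data, and predicts the label.

Extracting quantum features from each example and running any classical learner is a special case. The circuits may depend on the oracle.

**Theorem 3.** *There is a classical oracle relative to which the following holds for all large $n$. There are a polynomial-time encoding of $O(n)$-bit inputs and a family of classification tasks such that:*

*(a) the fidelity-kernel perceptron learns every task to error $0.01$ from $O(1)$ examples in polynomial time;*

*(b) every projected learner of size at most $2^{n/20}$ has accuracy below $0.6$ on some task.*

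The proof is in Appendix E.

## Discussion

Projection is a real restriction, even for classical data and a known encoding. One diagonal layer can be projected with two classical queries, while two layers require about $2^{n/2}$ quantum queries.

The results have three limitations.

First, the input distribution is unknown to the learner, as in the distribution-free bounds of Ref. [1]. This is necessary. For a known distribution, kernel values against a few fixed reference inputs form a feature map that preserves large-margin learnability [15].

Second, removing the oracle from Theorem 3 would prove $\mathsf{PP}\not\subseteq\mathsf{BQP/poly}$. Indeed, the real matrices $M(x)=\mathrm{Re}\,\rho(x)+\mathrm{Im}\,\rho(x)$ have the fidelities as their inner products. With four-wise independent signs $r_{zw}$, products of the features $\sum_{z,w}r_{zw}M(x)_{zw}$ are unbiased estimates of the kernel with bounded variance [8]. For any efficient encoding, these features can be computed in polynomial time with a $\mathsf{PP}$ oracle.

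Third, the advantage is asymptotic, and we have not optimized its constants. Our bounds do not cover two-local diagonal layers. Theorem 1 is nearly tight, but we do not claim that the exponent $1/4$ in Theorem 2 is optimal.

## Appendix A: Learning the task with the fidelity kernel

### 1. The margin

Let $f_t(x)=\langle t,\psi_x\rangle/\sqrt p$ and $\gamma=e^{-1/2}/9$.

**Lemma 1.** *If $t\sim\mathcal N(0,I_p)$ and $x\sim\mathcal D_t$, then $\mathbb E(f_t(x)-\gamma)^2=O(1/p)$. For an independent template $t'$, we have $\mathbb E f_{t'}(x)^2=1/p$.*

*Proof.* The second claim holds because $\psi_x$ is a real unit vector.

For the first, note that given $a$, the vector $b=H(t\circ a)$ is standard Gaussian. So $a$ and $b$ are independent, and the triples $(a_z,b_z,x_z)$ are i.i.d. Equation (3) gives

$$
\mathbb E x_z=0,\qquad \mathbb E a_zx_z=\tfrac13,\qquad \mathbb E b_zx_z=\tfrac13\,\mathbb E[b_z\sin b_z]=3\gamma .
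$$

Put $\xi_z=a_zx_z-\frac13$. Since $t=a\circ Hb$ and $H$ is orthogonal,

$$
f_t(x)=\frac1p\sum_z a_zx_z(Hb)_z(Hx)_z=\frac{b\cdot x}{3p}+\frac Tp,\qquad T=\sum_{z,v,w}H_{zv}H_{zw}\,\xi_zb_vx_w .
$$

The first term has mean $\gamma$ and variance $O(1/p)$.

The expansion of $\mathbb E T^2$ is a sum over six indices, with coefficients of modulus $p^{-2}$. All six random factors are centered, so a term vanishes if some index value occurs only once. There remain $O(p^3)$ terms, each with bounded expectation. Hence $\mathbb ET^2=O(p)$. ∎

By Eq. (4), $y\,\mathrm{Tr}(O\rho(x))=f_{t_y}(x)^2-f_{t_{-y}}(x)^2$. Call an example *good* if this is at least $\gamma^2/2$. Lemma 1 gives

$$
\Pr[\text{not good}]=O(1/p),\qquad \mathbb E\,\big|y\,\mathrm{Tr}(O\rho(x))-\gamma^2\big|=O(p^{-1/2}). \tag{A1}
$$

Also $\mathrm{Tr}\,O^2\le(\|t_+\|^4+\|t_-\|^4)/p^2\le3$, except with probability $O(1/p)$.

Call a task *regular* if $\mathrm{Tr}\,O^2\le3$ and its examples are good with probability at least $1-p^{-1/2}$. By Markov's inequality, the two-class task is regular with probability $1-O(p^{-1/2})$.

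### 2. Proof of Theorem 2(a)

We use the standard perceptron argument [16] on a regular task. Maintain $W=\sum_{i\in S}y_i\rho(x_i)$, where $S$ is the set of past mistakes. On a new input, estimate $\mathrm{Tr}(W\rho(x))$ to within $1$ by swap tests and predict its sign. Keep at most $m_0=\lceil36/\gamma^4\rceil$ examples in $S$.

Suppose all examples are good and all estimates are accurate. A mistake implies $y\,\mathrm{Tr}(W\rho(x))\le1$. The update therefore raises $\mathrm{Tr}\,W^2$ by at most $3$ and raises $\mathrm{Tr}(WO)$ by at least $\gamma^2/2$. After $m$ mistakes, Cauchy–Schwarz gives $m\gamma^2/2\le3\sqrt m$, so $m\le m_0$.

Since $m_0$ is constant, $O(\log(N/\epsilon))$ swap tests per round make all estimates accurate with probability $1-\epsilon/3$. Stop training after a uniformly random number of examples between $0$ and $N$. The test error equals the expected fraction of mistakes in $N+1$ rounds, which is at most

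$$
\frac{m_0}{N+1}+\frac{N+1}{\sqrt p}+\frac\epsilon3 .
$$

Taking $N=\lceil3m_0/\epsilon\rceil$ and $n$ large proves the claim. ∎

## Appendix B: Sensitivity of query algorithms to the template

Consider an algorithm that queries several inputs, with index $e=(i,z)$ for entry $z$ of input $i$. Fix the templates and the hidden vectors $a_i$. The entries are then independent signs with means $m_e\in[-\frac23,\frac23]$.

We purify this randomness. Attach to each $e$ a *coin* qubit in state $|0\rangle$, and replace the query by

$$
V=|{\perp}\rangle\langle{\perp}|+\sum_e|e\rangle\langle e|\otimes R_e,\qquad R_e=m_eZ_e+\sqrt{1-m_e^2}\,X_e .
$$

The $R_e$ are commuting observables with eigenvalues $\pm1$. Measuring them at the start gives independent signs with means $m_e$, and this measurement commutes with the whole algorithm. So the replacement preserves all output statistics.

Let $\dot R_e=\partial R_e/\partial b_e$. By Eq. (3),

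$$
\|\dot R_e\|^2=\frac{\cos^2b_e}{9(1-m_e^2)}\le\frac15 .
$$

Write $\partial_w=\partial/\partial t_w$ and $\partial_r=\sum_wr_w\partial_w$ for one template $t$. Then

$$
\partial_rV=\sum_{i,z}\big(H(r\circ a_i)\big)_z\ |i,z\rangle\langle i,z|\otimes\dot R_{i,z}, \tag{B1}
$$

where $i$ runs over the inputs that use this template.

For a real unit vector $r$ and uniform $a$, the variable $Y_z=\sqrt p\,(H(r\circ a))_z$ is a sum of independent signed terms with total variance one. Thus $\mathbb Ee^{uY_z}\le e^{u^2/2}$ for all real $u$. Averaging over $u\sim\mathcal N(0,1/2)$ gives

$$
\mathbb E\,e^{Y_z^2/4}\le\sqrt2 . \tag{B2}
$$

**Lemma 2.** *Let $\Psi$ be the state of a $Q$-query algorithm and the coins, with all measurements deferred.*

*(i) If there is one input, then for every $t$ and every real unit vector $r$,*

$$
\mathbb E_a\|\partial_r\Psi\|^2\le CnQ^2/p .
$$

*(ii) If at most $N$ inputs use the template $t$, then for all $t$ and all hidden vectors,*

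$$
\sum_w\|\partial_w\Psi\|^2\le NQ .
$$

*Proof.* (i) The product rule and Eq. (B1) give $\|\partial_r\Psi\|\le Q\max_z|Y_z|/\sqrt p$. Jensen's inequality and Eq. (B2) give $\mathbb E\max_zY_z^2\le4\ln(\sqrt2\,p)$.

(ii) Since $R_e^2=I$, we can write

$$
\Psi=\sum_{|S|\le Q}\varphi_S\otimes\prod_{e\in S}R_e\,|0\cdots0\rangle ,
$$

where the $\varphi_S$ do not depend on the means. In particular, at most $Q$ coins are in state $|1\rangle$.

For each $e$, separate the terms according to whether $e\in S$. This gives $\Psi=\Psi_e^0\otimes|0\rangle+\Psi_e^1\otimes R_e|0\rangle$, where $\Psi_e^0$ and $\Psi_e^1$ do not depend on $m_e$. Coin $e$ is found in $|1\rangle$ with probability $(1-m_e^2)\|\Psi_e^1\|^2\ge\frac59\|\Psi_e^1\|^2$, and these probabilities sum to at most $Q$. Therefore

$$
\sum_e\Big\|\frac{\partial\Psi}{\partial b_e}\Big\|^2\le\frac15\sum_e\|\Psi_e^1\|^2\le Q .
$$

Finally, $\partial_w\Psi=\sum_ia_{i,w}\sum_zH_{zw}\,\partial\Psi/\partial b_{i,z}$. Apply Cauchy–Schwarz to the sum over $i$, then sum over $w$ using the orthogonality of $H$. ∎

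## Appendix C: Proof of the geometric difference bounds

### 1. Lower bound

Fix the seed $\omega$ and write $\kappa_\omega(s,s')=\langle\phi(s),\phi(s')\rangle$ with real unit vectors $\phi(s)$. Let $\mu(t)$ be the expectation of $\phi(s)$ when $x\sim\mathcal D_t$.

Its $j$-th coordinate is $\mu_j(t)=\mathbb E_a\langle\Psi|\Phi_j|\Psi\rangle$, where $\Phi_j$ multiplies the outcome $s$ by $\phi_j(s)$. For every real unit vector $r$, Cauchy–Schwarz and Lemma 2(i) give

$$
|\partial_r\mu_j(t)|^2\le4\,\mathbb E_a\|\Phi_j\Psi\|^2\ \mathbb E_a\|\partial_r\Psi\|^2\le\frac{CnQ^2}{p}\,\mathbb E[\phi_j(s)^2\mid t].
$$

Choose $r$ along $\nabla\mu_j(t)$, which does not depend on $a$, and sum over $j$. This yields $\sum_j\|\nabla\mu_j(t)\|^2\le CnQ^2/p$.

The Gaussian Poincaré inequality states that $\mathrm{Var}\,f\le\mathbb E\|\nabla f\|^2$ for smooth $f$ of a standard Gaussian vector [17]. Hence

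$$
\mathbb E\|\mu(t)-\mathbb E\mu\|^2\le CnQ^2/p .
$$

Let $\mathbf y$ be the vector of labels. For $i\ne j$,

$$
\mathbb E\big[y_iy_j\kappa_\omega(s_i,s_j)\big]=\tfrac14\,\mathbb E\|\mu(t_+)-\mu(t_-)\|^2\le CnQ^2/p .
$$

Average over $\omega$ and apply Markov's inequality to the nonnegative variable $\mathbf y^TK^{\mathrm P}\mathbf y$. With probability at least $0.99$,

$$
\mathbf y^T(K^{\mathrm P}+\lambda I)\mathbf y\le C\big((1+\lambda)N+N^2nQ^2/p\big).
$$

On the other side, let $W=\sum_iy_i\rho(x_i)$. By Eq. (A1) and Markov's inequality, with probability $1-O(p^{-1/2})$ we have both $\mathrm{Tr}(WO)\ge N\gamma^2/2$ and $\mathrm{Tr}\,O^2\le3$. Then

$$
\mathbf y^TK^{\mathrm Q}\mathbf y=\mathrm{Tr}\,W^2\ge\frac{\mathrm{Tr}(WO)^2}{\mathrm{Tr}\,O^2}\ge\frac{\gamma^4N^2}{12}.
$$

Testing Eq. (2) on $\mathbf y$ proves Theorem 1(a). ∎

### 2. A matching projection

Let $q$ be the largest odd integer with $2q\le Q$ and $q^2\le p/6$, so that $q\ge c\min(Q,\sqrt p)$. The seed is a Haar-random unitary $U$. Put $G=UZ_1U^\dagger$ and $u(x)=\mathrm{Tr}(G\rho(x))$.

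Prepare $\psi_x$, apply $(q-1)/2$ rounds of amplitude amplification toward the $+1$ eigenspace of $G$, and measure $G$. This takes $q$ uses of the encoding circuit or its inverse, hence $2q$ queries.

Amplitude amplification changes the probability of $+1$ from $\sin^2\theta$ to $\sin^2(q\theta)$ [18]. After a fixed sign change if needed, the outcome $s=\pm1$ therefore has mean $h(u)=\sin(q\arcsin u)$. Take $\kappa(s,s')=(1+ss')/2$. Then

$$
K^{\mathrm P}\succeq\tfrac12(\mathbf 1\mathbf 1^T+K^h),\qquad K^h_{ij}=\mathbb E\big[h(u(x_i))\,h(u(x_j))\big].
$$

For fixed $x$, the variable $(1+u)/2$ has law $\mathrm{Beta}(p/2,p/2)$. So $\mathbb Eu^2=1/(p+1)$ and $\mathbb Eu^4=3/((p+1)(p+3))$.

For $0\le u\le1$ we have $u\le\arcsin u\le\pi u/2$, and $\sin v\ge v-v^3/6$ for $v\ge0$. As $h$ is odd, these give $uh(u)\ge qu^2-q^3u^4$ on $[-1,1]$. Since $q^2\le p/6$, it follows that $\mathbb E[uh(u)]\ge q/(2(p+1))$.

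The matrix $\mathbb E[h(u(x))G]$ is traceless and commutes with every unitary that fixes $\psi_x$. It therefore equals $\beta(\rho(x)-I/p)$ for a scalar $\beta$. Taking the trace against $\rho(x)$ gives

$$
\beta=\frac{p}{p-1}\,\mathbb E[uh(u)]\ge\frac{qp}{2(p^2-1)} .
$$

For $v\in\mathbb R^N$, let $W=\sum_iv_i(\rho(x_i)-I/p)$. As $W$ is traceless, unitary invariance gives $\mathbb E\,\mathrm{Tr}(WG)^2=p\,\mathrm{Tr}\,W^2/(p^2-1)$. By Cauchy–Schwarz,

$$
\beta\,\mathrm{Tr}\,W^2=\mathbb E\Big[\mathrm{Tr}(WG)\sum_iv_ih(u(x_i))\Big]\le\sqrt{\frac{p\,\mathrm{Tr}\,W^2}{p^2-1}}\ \sqrt{v^TK^hv}.
$$

Thus $\mathrm{Tr}\,W^2\le(4p/q^2)\,v^TK^hv$. Since $\mathrm{Tr}\,W^2=v^TK^{\mathrm Q}v-(\sum_iv_i)^2/p$, we conclude that $K^{\mathrm Q}\preceq(8p/q^2)K^{\mathrm P}$.

If $s$ is instead a private fair coin, the same $\kappa$ gives $K^{\mathrm P}\succeq I/2\succeq K^{\mathrm Q}/(2N)$. Letting the seed choose between the two projections with equal probability proves Theorem 1(b). ∎

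## Appendix D: Lower bound for split learners

We prove Theorem 2(b). We may assume $Q\ge1$ and $N\le p$, and we fix the shared randomness.

Refine every local measurement so that each outcome has one Kraus operator, and announce every outcome. Pad with idle queries so that there are $2Q$ query *slots*, belonging alternately to the trainer and the predictor. Between slots, the devices apply an instrument with tensor-product Kraus operators, chosen according to the transcript.

### 1. Reduction to a mixed derivative

Fix $y_0,\dots,y_N$ and the template $t_{-y_0}$. Let the training inputs with label $y_0$ use a template $t$, and let the test input use a template $t'$. Write $F(t,t')$ for the probability that the guess is $y_0$. This function is smooth, with bounded derivatives.

The real task has $t'=t$. If $t'$ is instead an independent Gaussian, the learner's data are independent of $y_0$. Its success probability, averaged over all labels and templates, is then $1/2$.

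For independent standard Gaussians $t$ and $t''$, Gaussian integration by parts gives

$$
\frac{d}{d\theta}\,\mathbb EF\big(t,\ \theta t+\sqrt{1-\theta^2}\,t''\big)=\mathbb E\sum_w(\partial_w\partial'_wF)\big(t,\ \theta t+\sqrt{1-\theta^2}\,t''\big),
$$

where $\partial'_w$ acts on the second argument. Integrating over $0\le\theta\le1$, it suffices to show that for all $t$ and $t'$,

$$
\Big|\sum_w\partial_w\partial'_wF(t,t')\Big|\le CQ^2\sqrt{nN/p}. \tag{D1}
$$

Purify the queries as in Appendix B. Also give each device a register holding its hidden vectors in uniform superposition, used only to control $V$. Given a transcript $\tau$, the unnormalized state is a product $\alpha_\tau\otimes\beta_\tau$. The trainer's factor $\alpha_\tau$ depends only on $t$, and the predictor's factor $\beta_\tau$ only on $t'$.

By the product rule, the sum in Eq. (D1) is a sum over pairs of slots, one from each device, at which the two derivatives act. Let $T_j$ collect the pairs whose later slot is $j$. We bound $T_j$ when $j$ belongs to the predictor. The other case follows by exchanging the roles of the devices.

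Let $\tau$ range over transcripts up to slot $j$. Let $\beta_\tau^-$ and $\beta_\tau=V\beta_\tau^-$ be the predictor's states just before and after that slot. Define

$$
\alpha_{\tau,w}=\partial_w\alpha_\tau,\qquad \beta_{\tau,w}=(\partial'_wV)\,\beta_\tau^- .
$$

Then

$$
T_j=\sum_{\tau,w}\mathrm{Tr}\Big[E_\tau\,\big(\alpha_{\tau,w}\alpha_\tau^\dagger+\alpha_\tau\alpha_{\tau,w}^\dagger\big)\otimes\big(\beta_{\tau,w}\beta_\tau^\dagger+\beta_\tau\beta_{\tau,w}^\dagger\big)\Big], \tag{D2}
$$

where $E_\tau$ is the measurement operator for the rest of the protocol ending with the guess $y_0$.

### 2. Using classical communication

Both $E_\tau$ and $I-E_\tau$ are sums of tensor products of positive semidefinite operators. So $E_\tau$ and its partial transpose $E_\tau^\Gamma$ both lie between $0$ and $I$. This is the step that fails for a swap test.

Fix $\tau$ and suppress it. After summing over $w$, the four terms in Eq. (D2) are

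$$
(\alpha\otimes\beta)^\dagger E\sum_w\alpha_w\otimes\beta_w,\qquad (\alpha\otimes\bar\beta)^\dagger E^\Gamma\sum_w\alpha_w\otimes\bar\beta_w,
$$

and their complex conjugates.

Let $A$ and $B$ be the matrices with columns $\alpha_w$ and $\beta_w$. The two summed vectors have norms $\|AB^T\|_F$ and $\|AB^\dagger\|_F$, each at most $\|A\|_F\|B\|_\infty$.

Restore $\tau$ and put $\Lambda_\tau=\|B_\tau\|_\infty^2/\|\beta_\tau\|^2$. Transcripts with $\alpha_\tau\otimes\beta_\tau=0$ contribute nothing and are omitted. Transcript $\tau$ has probability $\|\alpha_\tau\|^2\|\beta_\tau\|^2$, so Cauchy–Schwarz gives

$$
|T_j|\le4\,\big(\mathbb E_\tau\Lambda_\tau\big)^{1/2}\Big(\sum_\tau\|A_\tau\|_F^2\,\|\beta_\tau\|^2\Big)^{1/2}. \tag{D3}
$$

The last sum is at most $\sum_w\|\partial_w\Psi\|^2$, where $\Psi=\sum_\tau|\tau\rangle\otimes\alpha_\tau\otimes\beta_\tau$ is the state of an algorithm with at most $2Q$ queries. By Lemma 2(ii), averaged over the hidden vectors, it is at most $2NQ$.

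### 3. Bounding the largest direction

It remains to show that $\mathbb E_\tau\Lambda_\tau\le CnQ/p$. We give the argument in a form that covers both devices.

Let $\nu_\tau$ be the law of $(e,\mathbf a)$ obtained by measuring the querying device's index register and hidden vectors just before slot $j$. By Eq. (B1),

$$
\Lambda_\tau\le\frac1p\max_{\|r\|=1}\mathbb E_{\nu_\tau}|Y|^2 .
$$

Here $Y=\sqrt p\,(H(r\circ a_i))_z$ if $e=(i,z)$ and input $i$ uses the template being differentiated, and $Y=0$ otherwise. Splitting $r$ into real and imaginary parts shows that the maximum may be taken over real $r$.

The entropy inequality states that $\mathbb E_\nu f\le D(\nu\|\nu_0)+\ln\mathbb E_{\nu_0}e^f$ [17]. Apply it with $f=Y^2/4$ and with $\nu_0$ uniform on $(e,\mathbf a)$.

The index takes at most $Np+1$ values. Hence $D(\nu_\tau\|\nu_0)\le\ln(Np+1)+D_\tau$, where $D_\tau$ is the relative entropy of the posterior law of $\mathbf a$ given $\tau$ from the uniform law. Together with Eq. (B2), this gives

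$$
\Lambda_\tau\le\frac4p\big(\ln(Np+1)+1+D_\tau\big).
$$

The average of $D_\tau$ is the mutual information $I(\mathbf a;\tau)$. It is at most $I(\mathbf x;\tau)$, where $\mathbf x=(x_0,\dots,x_N)$, because the transcript depends on $\mathbf a$ only through $\mathbf x$.

For fixed $\mathbf x$, the state of the original protocol with deferred measurements is a vector-valued polynomial of degree at most $2Q$ in $(N+1)p$ signs. These states span a space of dimension at most $((N+1)p+1)^{2Q}$. Holevo's bound limits the information in any measurement to the logarithm of this dimension. Since $N\le p$, we get $I(\mathbf x;\tau)\le CnQ$.

Thus $\mathbb E_\tau\Lambda_\tau\le CnQ/p$, and Eq. (D3) gives $|T_j|\le CQ\sqrt{nN/p}$. Summing over the $2Q$ slots proves Eq. (D1). ∎

## Appendix E: Separation relative to a classical oracle

We prove Theorem 3 with the hybrid bound of Ref. [19]. Suppose two oracles differ only on a set that receives weights $w_1,\dots,w_L$ from the successive queries of a run with one of them. Then the final states of the two runs differ in norm by at most $2\sum_j\sqrt{w_j}$.

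### 1. The oracle and the tasks

For each $n$, the oracle has $J=2^{\lfloor n/4\rfloor}$ independent blocks. Each block has its own templates $t_\pm$. For each $\ell\in\{1,\dots,p\}$, it contains an independent example $(x_\ell,y_\ell)$ of the two-class task and a uniform password $u_\ell\in\{0,1\}^n$.

On the query $(j,\ell,u,z)$, the oracle returns entry $z$ of table $x_\ell$ in block $j$ if $u=u_\ell$. Otherwise it returns $+1$. To *blank* a table is to make it always return $+1$.

An input is a string $(j,\ell,u)$. It is encoded by Eq. (1) using two oracle calls. Task $j$ draws $\ell$ uniformly and outputs the input $(j,\ell,u_\ell)$ with label $y_\ell$.

By Eq. (A1) and Markov's inequality, each task is regular with probability $1-O(p^{-1/2})$. All $J$ tasks are then regular with probability $1-O(p^{-1/4})$, and in that case Appendix A proves part (a).

### 2. One learner and one task

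Fix a projected learner of size $L\le p^{1/20}$, and fix the whole oracle outside block $j$. We show that its accuracy on task $j$, averaged over block $j$, is $\frac12+o(1)$.

The $N+1\le L+1$ sampled indices $\ell$ are distinct except with probability $O(L^2/p)$. When they are distinct, their tables and labels are independent examples of the two-class task.

Modify the three circuits in order, blanking tables in block $j$ as follows:

1. For the first circuit, blank all but the training tables.
2. For the second, blank all but the test table.
3. For the third, blank all but the $N+1$ sampled tables.

In each modified run, the passwords of the blanked tables are uniform and independent of everything that circuit sees. Each query therefore has expected weight at most $1/p$ on the changed positions. By the hybrid bound, the accuracy changes by $O(L/\sqrt p)$ in total.

The modified learner is a split learner with $O(L)$ queries. The sampled indices and passwords serve as shared randomness, and the third circuit obtains table entries by asking the appropriate device. By Theorem 2(b), its accuracy is at most $\frac12+O(L^2\sqrt{nL/p})=\frac12+o(1)$.

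### 3. All learners at once

Let $\pi_j$ be the fixed learner's accuracy on task $j$, as a function of the oracle. Choose a uniformly random set $\mathcal J$ of $M=\lceil\sqrt J\rceil$ blocks. For $j\in\mathcal J$, let $\tilde\pi_j$ be the accuracy on task $j$ when the other blocks of $\mathcal J$ are blanked.

Fix the oracle and condition on $j\in\mathcal J$. Each query of the original run has expected weight at most $M/J$ on the blanked blocks. The hybrid bound gives

$$
\mathbb E_{\mathcal J}|\pi_j-\tilde\pi_j|=O\big(L\sqrt{M/J}\big)=O(p^{1/20-1/16})=o(1).
$$

So if every $\pi_j$ is at least $0.6$, then with probability at least $1/2$ over $\mathcal J$, the average of $\tilde\pi_j$ over $j\in\mathcal J$ is at least $0.59$.

Now condition instead on $\mathcal J$ and on the oracle outside its blocks. Each $\tilde\pi_j$ depends only on block $j$, so these $M$ variables are independent. They lie in $[0,1]$, and for large $n$ their means are at most $0.51$ by the previous subsection. Hoeffding's inequality gives

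$$
\Pr\big[\pi_j\ge0.6\ \text{for all }j\big]\le2e^{-M/100}.
$$

There are $e^{O(L\log L)}$ learners of size at most $L=p^{1/20}$, while $M=\Theta(p^{1/8})$. A union bound shows that part (b) fails at length $n$ with probability at most $e^{-\Omega(p^{1/8})}$.

The failure probabilities of parts (a) and (b) are both summable in $n$. By the Borel–Cantelli lemma, almost every oracle satisfies both parts for all large $n$. ∎
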